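# The Price of Analyticity in Fully Complex Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**A multilayer perceptron (MLP) with an entire activation function cannot approximate a nonholomorphic mapping uniformly on a complex domain, but it can do so outside a set of small measure. We determine what this costs. Let the target be any Lipschitz, nonholomorphic function on the complex unit cube, let the error $\varepsilon$ and the exceptional measure $\delta$ be sufficiently small, and put $\Lambda=\delta^{-1}\log^2(1/\varepsilon)$. First, with activation $\sin z$, $\sinh z$, or $e^z$ and unrestricted weights, a single hidden layer needs $\exp(\Theta(\Lambda))$ neurons. Second, a network of any width with $D$ such layers, whose weight sums and whose hidden outputs on the successful inputs are at most $R$, must satisfy $D\log\log R\gtrsim\Lambda$. Conversely, $\log\log R=O(\Lambda/D+\log\Lambda)$ is attainable. Third, singularities make the width polynomial. For smooth nonholomorphic targets, fixed small $\delta$, and $\log R$ at most a fixed power of $1/\varepsilon$, the least width of a single hidden layer is $\varepsilon^{-1+o(1)}$ for each of the seven activations of Kim and Adalı that have poles or branch cuts. It is $\varepsilon^{-2+o(1)}$ for their essentially singular activation $e^{1/z}$.**

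## 1 Introduction

By Liouville's theorem, a nonconstant activation function on $\mathbb C$ cannot be both bounded and everywhere analytic. Kim and Adalı (2003) argued for giving up boundedness. They proposed nine elementary transcendental functions, together with $e^{1/z}$, as activations for a *fully complex* MLP, and they sorted these functions by their singularities. Their thesis was that such networks represent complex mappings economically, and that approximation almost everywhere is enough in practice. They also suggested that an essential singularity might be the most powerful kind.

The uniform approximation asserted there fails for $\sin z$, $\sinh z$, $\tan z$, and $\tanh z$ on domains with interior (Voigtlaender, 2023). That objection disappears once a small set of inputs may be discarded, because Runge's theorem then applies. What remains is the question of economy. How large must a fully complex MLP be if it is to have error at most $\varepsilon$ with probability at least $1-\delta$, and how does the answer depend on the singularities?

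We answer this question for all ten activations, for uniformly distributed inputs and small $\varepsilon$ and $\delta$. For the entire activations, the least width of a single hidden layer is

$$
\exp\Big(\Theta\Big(\frac{\log^2(1/\varepsilon)}{\delta}\Big)\Big). \tag{1.1}
$$

This holds for each individual Lipschitz target that is not holomorphic, in every input dimension, with no restriction on the weights. The target, its smoothness, and the dimension affect only the constants. The same exponent governs a trade-off between depth and numerical range in deep networks.

For the singular activations we treat smooth nonholomorphic targets, fixed $\delta$, and networks whose numerical range is at most exponential in a power of $1/\varepsilon$. The least width is then $\varepsilon^{-1+o(1)}$, except for $e^{1/z}$, where it is $\varepsilon^{-2+o(1)}$.

Section 2 reviews earlier results and fixes the model. Section 3 explains the mechanism and states the theorems. Section 4 gives examples, and section 5 summarizes. All proofs are in the appendix.

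## 2 Complex-Valued MLPs

**2.1 Earlier Results.** Arena, Fortuna, Re, and Xibilia (1995) observed that entire activations are not universal in the uniform norm. Voigtlaender (2023) characterized the universal activations for one hidden layer, under local boundedness and a mild continuity assumption. They include $\arcsin z$, $\arccos z$, and $\operatorname{arcsinh}z$, but his theorem gives no rates. Approximation of holomorphic targets is treated by Park and Wojtowytsch (2022).

Rates are known for deep modReLU networks (Caragea, Lee, Maly, Pfander, & Voigtlaender, 2022). They are also known for activations that are smooth and not polyharmonic on some open set (Geuchen & Voigtlaender, 2023). None of the ten functions considered here meets that hypothesis, since each is holomorphic wherever it is smooth. We know of no published matching bounds for any of them on nonholomorphic targets.

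**2.2 Networks and Their Accuracy.** Let $Q=[0,1]+i[0,1]$ and $Q_n=Q^n\subset\mathbb C^n$. We write $|S|$ for the Lebesgue measure of a set $S$. Each hidden neuron of an MLP applies $\sigma$ to a complex affine function of the preceding layer, and the output neuron is affine. The *depth* is the number of hidden layers. A single hidden layer of *width* $N$ computes

$$
F(z)=\beta_0+\sum_{q=1}^N\beta_q\,\sigma(W_q^Tz+\theta_q),\qquad W_q\in\mathbb C^n,\quad \beta_q,\theta_q\in\mathbb C. \tag{2.1}
$$

**Definition 1.** *A function $F$ is an $(\varepsilon,\delta)$-approximation of $f$ if there is a measurable set $S\subset Q_n$ with $|S|\ge1-\delta$ on which $F$ is defined and $|F-f|\le\varepsilon$. We call $S$ a success set.*

**Definition 2.** *An approximating MLP has range $R\ge16$ if the following hold. For every neuron, including the output neuron, the moduli of its weights and bias sum to at most $R$. On some success set, every hidden output has modulus at most $R$.*

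Nothing is required outside the success set, where the network may overflow. The quantity $\log\log R$ is, up to a constant factor, the number of exponent bits needed to store numbers of size $R$. Throughout,

$$
L=\log(1/\varepsilon),\qquad \Lambda=L^2/\delta .
$$

## 3 Cost of Approximation by Fully Complex MLPs

**3.1 Background.** A holomorphic function that imitates a nonholomorphic one must become large near many points. By the maximum principle, these places are joined to the boundary by corridors on which the approximation fails. The corridors cross about $L$ dyadic scales and have total area at most $\delta$. At a typical scale, their length is therefore about $L/\delta$ times their width. The logarithm of the modulus doubles whenever one advances by about one width, which gives $L\cdot L/\delta$ doublings.

Several parts of this picture come from function theory.

- The doubling argument goes back to Domar (1957).
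- The closest growth estimate is that of Buhovsky, Glücksam, Logunov, and Sodin (2019). They consider a nonnegative subharmonic function on a square of side $\ell$ that reaches 1, and vanishes on a fixed area, in a fixed proportion of the unit squares. They show that its maximum is at least $\exp(c(\log\ell/\log\log\ell)^2)$. Their nested corridors are the model for our construction.
- Lemma 1 is a finite-scale form of the relation between quasihyperbolic distance and boundary size studied by Jones and Makarov (1995), Koskela and Rohde (1997), and Nieminen (2006).

Growth alone does not bound the size of a network. One neuron with a large weight takes arbitrarily large values, and a few layers with moderate weights produce towers of exponentials. We must show that a network cannot confine such values to thin corridors. For one layer we use an inequality for exponential sums that is uniform in the complex frequencies, proved by the induction of Nazarov (1994). For deep networks we adapt the sign-and-area theorem of Nazarov, Polterovich, and Sodin (2005) to chains of discs, and apply it one layer at a time.

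**3.2 Classification by Singular Set.** The ten activations fall into three classes. Inverse functions are taken on their principal branches.

*3.2.1 Entire Class.* This consists of $\sin z$ and $\sinh z$, to which we add $e^z$.

*3.2.2 Line Class.* This consists of $\tan z$, $\tanh z$, $\arctan z$, $\operatorname{arctanh}z$, $\arcsin z$, $\arccos z$, and $\operatorname{arcsinh}z$. Each has all its poles or cuts on one coordinate axis. Each maps either side of that axis holomorphically into an open half-plane whose boundary passes through 0.

*3.2.3 Point Class.* This consists of $e^{1/z}$.

**3.3 Approximation Theorems.** Let $f:Q_n\to\mathbb C$ be Lipschitz and not holomorphic in the interior of $Q_n$. There are positive constants $c,C,\varepsilon_0,\delta_0$, depending only on $f$, such that the following results hold for $0<\varepsilon<\varepsilon_0$ and $0<\delta<\delta_0$. No relation between $\varepsilon$ and $\delta$ is needed in theorems 1 and 2.

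**Theorem 1.** *Let $\sigma$ be in the entire class. The least width $N$ of a network of the form 2.1 that is an $(\varepsilon,\delta)$-approximation of $f$, with unrestricted weights, satisfies*

$$
e^{c\Lambda}\le N\le e^{C\Lambda}.
$$

The next theorem shows how the cost can be divided among layers. It places no restriction on the width.

**Theorem 2.** *Let $\sigma$ be in the entire class. Every $(\varepsilon,\delta)$-approximation of $f$ by an MLP of depth $D\ge1$ and range $R$ satisfies*

$$
D\log\log R\ge c\Lambda .
$$

*Conversely, for every $D\ge1$ there is such an approximation of depth at most $D$ whose range satisfies $\log\log R\le C(\Lambda/D+\log\Lambda)$.*

Consequently, whenever $\log\log R\ge2C\log\Lambda$, the least depth at range $R$ is of order $1+\Lambda/\log\log R$. The proof of the lower bound also allows connections that skip layers.

**Theorem 3.** *Suppose in addition that $f$ is $C^\infty$ near $Q_n$. Fix $\delta<\delta_0$ and $\alpha>0$. Among networks of the form 2.1 with range $\exp(\varepsilon^{-\alpha})$, the least width of an $(\varepsilon,\delta)$-approximation of $f$ is, as $\varepsilon\to0$,*

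$$
\varepsilon^{-1+o(1)}\ \text{ for }\sigma\text{ in the line class},\qquad
\varepsilon^{-2+o(1)}\ \text{ for }\sigma(z)=e^{1/z}.
$$

*The upper bounds are attained with range $\varepsilon^{-O(1)}$.*

The proofs also give a statement that involves no architecture. It is the approximation counterpart of the growth estimate of Buhovsky et al. (2019).

**Corollary 1.** *Every $(\varepsilon,\delta)$-approximation $F$ of $f$ that is holomorphic in the interior of $Q_n$ satisfies $\sup_{Q_n}|F|\ge\exp(e^{c\Lambda})$. There is a polynomial $(\varepsilon,\delta)$-approximation of degree at most $e^{C\Lambda}$ with $\sup_{Q_n}|F|\le\exp(e^{C\Lambda})$.*

## 4 Examples

**4.1 Amplifier Distortion.** The cubic amplifier model $f(z)=z-az|z|^2$, with $a\ne0$, has $\partial f/\partial\bar z=-az^2$. All three theorems apply to it. The lower bounds persist for any input density that is bounded below on the cube, since this only rescales $\delta$. One such input is a signal constellation with additive Gaussian noise.

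**4.2 Complex Conjugation.** Take $f(z)=\bar z$, and consider the split activation $s(z)=\tanh(\operatorname{Re}z)+i\tanh(\operatorname{Im}z)$. As $t\to0$, the functions $s(tz)/t$ and $(s(tz+i)-s(i))/t$ converge uniformly on $Q$ to $z$ and to $\operatorname{Re}z+i\operatorname{sech}^2(1)\operatorname{Im}z$. The conjugate is a complex linear combination of these limits, so two split neurons reach any accuracy. Table 1 compares this with the fully complex activations.

Table 1: Width of One Hidden Layer for $\bar z$ at Fixed Small $\delta$.

| Activation | Least width | Restriction in the lower bound |
|---|---|---|
| Split tanh | At most 2 | Not applicable |
| Line class | $\varepsilon^{-1+o(1)}$ | Range $\exp(\varepsilon^{-\alpha})$ |
| $e^{1/z}$ | $\varepsilon^{-2+o(1)}$ | Range $\exp(\varepsilon^{-\alpha})$ |
| Entire class | $\exp(\Theta(\delta^{-1}\log^2(1/\varepsilon)))$ | None |

## 5 Summary

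For nonholomorphic Lipschitz targets, the quantity $\delta^{-1}\log^2(1/\varepsilon)$ controls three costs of using $\sin z$, $\sinh z$, or $e^z$: the width of one hidden layer, the trade-off between depth and range, and the size of the output where the approximation fails.

For smooth nonholomorphic targets and fixed small $\delta$, each of the ten activations of Kim and Adalı admits a single hidden layer of polynomial width exactly when it has a finite singularity. This supports their emphasis on singularities. Under the assumptions of theorem 3, however, the essential singularity is less efficient than poles or cuts along a line.

We have not determined whether the range restriction in theorem 3 can be removed, and we give no size bound for deep networks of unbounded range. The results do not address training speed or inputs confined to a finite set.

## Appendix

We write $B(z,r)$ for an open disc and $B_r=B(0,r)$. Integrals over plane sets are taken with respect to area. Unnumbered constants may change from line to line. They are absolute in lemmas 1 through 5, and otherwise depend only on $f$ unless stated. We decrease $\varepsilon_0$ and $\delta_0$ finitely many times.

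### A.1 Forced Growth

Let $\Omega\subset\mathbb C$ be open and of finite area, and put $d(z)=\operatorname{dist}(z,\mathbb C\setminus\Omega)$.

**Definition 3.** *A $k$-chain is a sequence $z_0,\dots,z_k$ with $|z_{j+1}-z_j|\le d(z_j)/2$ for all $j<k$.*

A chain that starts in $\Omega$ stays there, and any other chain is constant.

**Lemma 1.** *Let $T>0$ and $k\ge1$. For all $x\notin\Omega$ outside a set of area at most $Ck|\Omega|/T^2$, every $k$-chain satisfies $|z_k-x|\le e^T|z_0-x|$.*

**Proof.** By the Whitney decomposition (Stein, 1970), $\Omega$ is a union of closed squares $W$ with disjoint interiors and

$$
\operatorname{diam}W\le\operatorname{dist}(W,\mathbb C\setminus\Omega)\le4\operatorname{diam}W.
$$

For $x\notin\Omega$, put $a_W(x)=\operatorname{diam}W/\operatorname{dist}(x,W)\le1$. Let $s=T/(8k)$, and let $\Phi(x)$ be the sum of those $a_W(x)$ that exceed $s$. If $c_W$ is the center of $W$, then $a_W(x)\le2\operatorname{diam}W/|x-c_W|$. Integration in polar coordinates gives

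$$
\int_{\mathbb C\setminus\Omega}\Phi\le\sum_W\frac{8\pi(\operatorname{diam}W)^2}{s}=\frac{16\pi|\Omega|}{s}.
$$

Suppose that a chain violates the conclusion at $x$, and put $t_j=\log|z_j-x|$. The intervals $[t_j,t_{j+1}]$ with $t_j<t_{j+1}$ cover an interval of length $T$. If $z_j\in W$, then $d(z_j)\le5\operatorname{diam}W$, so

$$
t_j\ge\log\operatorname{dist}(x,W),\qquad t_{j+1}\le\log\operatorname{dist}(x,W)+4a_W(x).
$$

Thus all increasing steps that start in $W$ lie in one interval of length $4a_W(x)$. At most $k$ squares are used, so $T\le4ks+4\Phi(x)$. Hence $\Phi(x)\ge T/8$, and Markov's inequality completes the proof. ∎

**Reduction to one variable.** By Rademacher's theorem and Weyl's lemma, some derivative $\partial f/\partial\bar z_j$ is nonzero on a set of positive measure. Take $j=1$ and write points as $(z,w)\in Q\times Q_{n-1}$, omitting $w$ if $n=1$. By Egorov's theorem, there are $\gamma>0$ and $X\subset Q_n$ with $|X|\ge\gamma$ such that, for $(x,w)\in X$:

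- $B(x,\gamma)\subset Q$ and $|\partial f/\partial\bar z\,(x,w)|\ge\gamma$.
- The first-order Taylor remainder of $f(\cdot,w)$ at $x$ is $o(|z-x|)$, uniformly on $X$.

Let $F$ be an $(\varepsilon,\delta)$-approximation with success set $S$. If a range is specified, take the success set of definition 2. Let $X_w$ and $E_w$ be the slices of $X$ and $Q_n\setminus S$. The mean of $|X_w|-\gamma|E_w|/(2\delta)$ is at least $\gamma/2$. We can therefore fix an interior $w$ with $|X_w|\ge\gamma/2$ and $|E_w|\le2\delta/\gamma$. In the lower bounds, all functions are restricted to this slice.

Put $h=\varepsilon L$ and

$$
E=E_w\cup(E_w-h)\cup(E_w-ih).
$$

Fix $\eta=\min\{1/100,\eta_0/(64\pi)\}$, where $\eta_0$ is the absolute constant of lemma 2. Let $\Omega$ be the union of all open discs $B$ with $|E\cap B|>\eta|B|$. Vitali's covering lemma gives $|\Omega|\le9|E|/\eta\le C\delta$. By slightly enlarging a disc, we see that

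$$
|E\cap B|\le\eta|B|\quad\text{whenever the closure of the disc }B\text{ is not contained in }\Omega. \tag{A.1}
$$

This applies to $B(z,d(z))$ for $z\in\Omega$. It also shows that each point outside $\Omega$ is a limit of points outside $E$.

For a given $x$, let $V_j$ be the set of endpoints of $j$-chains that start in $B(x,3h)$. These sets increase with $j$. Put

$$
F_j^*=\sup\{|F(z+s)|:z\in V_j,\ s\in\{0,h,ih\}\}.
$$

**Proposition 1.** *There is $c_1>0$ with the following property. Let $Y\subset X_w$ have area at least $\gamma/4$, let $6h<\rho\le\gamma/4$, and put $k=\lfloor c_1\delta^{-1}\log^2(\rho/(6h))\rfloor$. Then there is $x\in Y\setminus\Omega$ with $V_k\subset B(x,\rho/2)$. If $F$ is holomorphic on $B(x,\rho)$, then*

$$
F_j^*\ge\tfrac h2\exp(2^j),\qquad0\le j\le k. \tag{A.2}
$$

**Proof.** Apply lemma 1 with $T=\log(\rho/(6h))$; for $k=0$ its exceptional set is empty. That set and $\Omega$ have total area at most $Cc_1+C\delta$. This is less than $\gamma/4$ for small $c_1$ and $\delta_0$, which gives $x$.

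Consider the holomorphic functions

$$
G_1(z)=\frac{F(z+h)-F(z)}h,\qquad G_2(z)=\frac{F(z+ih)-F(z)}h .
$$

On $B(x,\rho/2)\setminus E$ they are bounded by $A=\operatorname{Lip}(f)+2$. Let $f_1,f_2$ be the derivatives of $f$ at $x$ in the real and imaginary directions. On $B(x,3h)\setminus E$ we have $|G_l-f_l|\le\omega$, where $\omega=2/L+o(1)$ depends only on $f$ and $\varepsilon$ and tends to 0 with $\varepsilon$.

*Step 1.* We claim that $\max_l|G_l|>eA$ somewhere in $B(x,3h)$. Suppose not. For $|\zeta-x|\le h$, the disc $B(\zeta,2h)$ contains $x$, so at least half of it lies outside $E$. Subharmonicity of $\log|G_l-f_l|$ gives $|G_l(\zeta)-f_l|\le(4A\omega)^{1/2}$. Cauchy's theorem for $F$ on the square $x+hQ$ reads

$$
i\int_0^hG_1(x+it)\,dt=\int_0^hG_2(x+t)\,dt .
$$

Hence $2\gamma\le|if_1-f_2|\le2(4A\omega)^{1/2}$, which is false for small $\varepsilon$.

*Step 2.* The function $u=\log^+(\max_l|G_l|/A)$ is continuous and subharmonic on $B(x,\rho/2)$, and it vanishes outside $E$. By step 1 it exceeds 1 somewhere in $V_0$.

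Suppose that $z\in V_j$, $j<k$, and $u(z)>0$. Then $z\in\Omega$. The closed disc of radius $d(z)/2$ about $z$ lies in $V_{j+1}$, and $E$ occupies at most a fraction $4\eta\le1/2$ of it. By the sub-mean inequality, $u\ge2u(z)$ somewhere in this disc. Thus $\sup_{V_j}u\ge2^j$ for all $j\le k$, and equation A.2 follows. ∎

When $F$ is holomorphic throughout the interior of $Q$, we take $Y=X_w$ and $\rho=\gamma/4$. For small $\varepsilon$ we have $\log(\rho/(6h))\ge L/2$, and therefore

$$
k\ge c\Lambda,\qquad \log F_j^*\ge2^{j-1}\quad\text{for }k/2\le j\le k. \tag{A.3}
$$

This proves the lower bound of corollary 1.

### A.2 Two Local Estimates

**Lemma 2.** *Let $g\not\equiv0$ be holomorphic near $\overline B_4$. Put $\varphi=g'/g$, $M_r=\sup_{B_r}|g|$, $\nu=\log(M_4/M_1)$, and $I_r=\int_{B_r}|\varphi|$.*

*(a) We have $\int_{B_1}\log(M_4/|g|)\le C\nu$ and $I_1\le C\nu$.*

*(b) There are absolute constants $C_0,\eta_0>0$ such that, if $\operatorname{Re}g<0$ on $B_4$ outside a set of area at most $\eta_0$, then $I_1\le C_0+I_4/2000$. If moreover $g(0)=0$, then $I_1\ge2C_0$.*

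**Proof.** Let $[\varphi]$ be the supremum of $|\int\varphi\psi|$ over $\psi\in C_c^\infty(B_2)$ with $\|\psi\|_{C^1}\le1$. Fix a nonnegative $\chi\in C_c^\infty(B_2)$ equal to 1 on $B_{3/2}$. Let $a$ run over the zeros of $g$, with multiplicity. The Cauchy–Pompeiu formula gives, for $z\in B_1$,

$$
\varphi(z)=\sum_a\frac{\chi(a)}{z-a}+\frac1\pi\int\frac{\varphi(\zeta)\bar\partial\chi(\zeta)}{z-\zeta}\,dA(\zeta),
\qquad
\sum_a\chi(a)=-\frac1\pi\int\varphi\,\bar\partial\chi .
$$

Both integrals have modulus at most $C[\varphi]$. Since $1/z$ is locally in $L^{3/2}$, it follows that $\|\varphi\|_{L^{3/2}(B_1)}\le C[\varphi]\le CI_2$. Hölder's inequality and a dilation give

$$
I_1\le C[\varphi],\qquad\|\varphi\|_{L^{3/2}(B_2)}\le CI_4. \tag{A.4}
$$

(a) The function $v=\log(M_4/|g|)$ is nonnegative and superharmonic on $B_4$. It equals $\nu$ at a point of $\overline B_1$. Averaging over the disc of radius 3 about that point gives $\int_{B_2}v\le9\pi\nu$. Since $\varphi=-2\partial v$, we get $[\varphi]\le C\nu$.

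(b) Choose a smooth $2\pi$-periodic function $b$ with $b'=1$ on $[\pi/2,3\pi/2]$. Then

$$
\varphi=2i\,\partial\big(b(\arg g)\big)+\big(1-b'(\arg g)\big)\varphi .
$$

This holds in the sense of distributions, because $b(\arg g)$ is bounded, is smooth off a finite set, and has an integrable gradient. The last term vanishes where $\operatorname{Re}g<0$. Integration by parts, Hölder's inequality, and equation A.4 yield $I_1\le C_0+C\eta_0^{1/3}I_4$, with $C_0$ independent of $\eta_0$. This proves the first assertion for small $\eta_0$.

If the second assertion failed for every $\eta_0$, there would be functions $g_j$ with $g_j(0)=0$, with $I_1<2C_0$, and with $\operatorname{Re}g_j<0$ outside sets of area tending to 0. Multiply them by positive constants so that $\log|g_j|$ has mean zero on $B_1$. Poincaré's inequality bounds $\log|g_j|$ in $L^1(B_1)$.

By the sub-mean inequality and Montel's theorem, a subsequence converges locally uniformly in $B_1$. The $L^1$ bound prevents the limit from vanishing identically. Yet the limit vanishes at 0 and has nonpositive real part, which contradicts the open mapping theorem. ∎

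**Lemma 3.** *Let $K\subset B_1$ be measurable, with $K=-K$ and $|K|\ge\pi/2$. Every nonzero sum $p(z)=\sum_{j=1}^Nc_je^{\lambda_jz}$, with arbitrary complex $c_j$ and $\lambda_j$, satisfies*

$$
\log|p(0)|\le\frac1{|K|}\int_K\log|p|+CN\log(2N).
$$

**Proof.** Assume that the $\lambda_j$ are distinct and the $c_j$ are nonzero. Since $K$ is symmetric, multiplication by $e^{-\lambda_1z}$ changes neither side. So let $\lambda_1=0$, and put $\Delta=\max_j|\lambda_j|$.

Define $p_j=(1+\Delta)^{-j}\prod_{l\le j}(\partial-\lambda_l)p$ for $0\le j\le N$. Then $p_N=0$ and $p_j'=\lambda_{j+1}p_j+(1+\Delta)p_{j+1}$. Cauchy's estimates give $|p_j(0)|\le N!\,M_1$, and Gronwall's inequality along rays gives $M_4\le e^{8(1+\Delta)}N!\,M_1$. Thus

$$
\nu\le8(1+\Delta)+N\log N.
$$

If $\Delta\le1$, the conclusion follows from the first estimate of lemma 2(a). This includes the case $N=1$.

Otherwise let $|\lambda_2|=\Delta$. The functions $q_1=p'/\lambda_2$ and $q_2=p'/\lambda_2-p$ are sums of $N-1$ exponentials, and $|q_l|\le|p|(1+|p'/p|/\Delta)$. Jensen's inequality and lemma 2(a) give

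$$
\frac1{|K|}\int_K\log\frac{|q_l|}{|p|}\le\log\Big(1+\frac{C\nu}\Delta\Big)\le C'\log(2N).
$$

Since $p=q_1-q_2$, one of the $|q_l(0)|$ is at least $|p(0)|/2$. Induction on $N$ completes the proof. ∎

### A.3 Lower Bounds for the Entire Class

In this section, $x$, $k$, and $\rho=\gamma/4$ are as in equation A.3.

**Proof of the Lower Bound in Theorem 1.** On the slice, $F$ is a sum of at most $2N+1$ exponentials. Let $z\in B(x,\rho)$. For small $\delta_0$, the set $E_w$ occupies at most a quarter of $B(z,\gamma/2)\subset Q$. Hence

$$
K=\{\zeta\in B_1:z+\gamma\zeta/2\notin E_w\text{ and }z-\gamma\zeta/2\notin E_w\}
$$

has area at least $\pi/2$. On $K$ we have $|F(z+\gamma\zeta/2)|\le\sup|f|+1$. Lemma 3 gives $\log|F(z)|\le C(N+1)\log(2N+2)$. By equation A.3, the right side is at least $2^{k-1}$. Thus $N\ge e^{c\Lambda}$. ∎

The next lemma extends a one-sided bound from the complement of $E$ to all of $V_j$.

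**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $g$ be holomorphic on $B(x,\rho/2)$, with $\operatorname{Re}g\le t$ outside $E$. Suppose that $|g|\le H$ on $V_{j+q}$, where $H\ge1$, $q\ge1$, $j+q\le k$, and $2^q>C_1\log(2H)$. Then $\operatorname{Re}g\le t+1$ on $V_j$.*

**Proof.** Suppose that $\operatorname{Re}g(z_0)>t+1$ at some $z_0\in V_j$. Then $z_0\in\Omega$. The function $g_0=g-g(z_0)$ vanishes at $z_0$ and has real part less than $-1$ outside $E$. For $z\in\Omega\cap V_{j+q-1}$, put

$$
r(z)=\frac{d(z)}8,\qquad I(z)=\frac1{r(z)}\int_{B(z,r(z))}\Big|\frac{g_0'}{g_0}\Big|.
$$

The closed disc of radius $4r(z)$ about $z$ lies in $V_{j+q}$. Lemma 2(b) applies to $\zeta\mapsto g_0(z+r(z)\zeta)$, because equation A.1 bounds its exceptional area by $64\pi\eta\le\eta_0$. For this function, $I_1=I(z)$. In particular, $I(z_0)\ge2C_0$.

Suppose that $z\in\Omega\cap V_l$, with $l\le j+q-2$, and that $I(z)\ge2C_0$. Cover $B(z,4r(z))$ by at most $17^2$ discs of radius $r(z)/2$ centered in it. Each center $z'$ lies in $\Omega\cap V_{l+1}$ and satisfies $r(z)/2\le r(z')\le3r(z)/2$. Therefore $I_4\le500\max I(z')$, and

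$$
I(z)\le C_0+\tfrac14\max I(z').
$$

Some center thus has $I(z')\ge2I(z)$.

After $q-1$ steps we reach $z\in\Omega\cap V_{j+q-1}$ with $I(z)\ge2^qC_0$. At this point $M_4\le2H$. Also $M_1\ge1$, because $64\eta<1$ implies that $B(z,r(z))$ is not contained in $E$. Lemma 2(a) gives $2^qC_0\le C\log(2H)$, which is a contradiction if $C_1$ is large. ∎

**Proof of the Lower Bound in Theorem 2.** Choose an integer $1\le q\le C\log\log R$ with $2^q>C_1\log(20R^2)$. Fix $s\in\{0,h,ih\}$. We claim that, as long as $lq\le k$, every neuron $y$ in the first $l$ hidden layers satisfies

$$
|y(z+s)|\le10R\qquad(z\in V_{k-lq}).
$$

The inputs obey this bound. Assume the claim for $l-1$, and write a neuron of layer $l$ as $y(z+s)=\sigma(g(z))$. Then $|g|\le10R^2$ on $V_{k-(l-1)q}$.

Suppose that $\sigma=\sinh$. Outside $E$ we have $\sinh|\operatorname{Re}g|\le|\sinh g|\le R$, so $|\operatorname{Re}g|\le\log(3R)$. Lemma 4, applied to $g$ and $-g$, gives $|\operatorname{Re}g|\le\log(3R)+1$ on $V_{k-lq}$. Hence $|\sinh g|\le3eR<10R$ there. For the sine, apply the lemma to $\pm ig$. For the exponential, apply it to $g$. This proves the claim.

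If $Dq>k/2$, then $D\log\log R\ge c\Lambda$. Otherwise $j=k-Dq\ge k/2$, and the claim gives $F_j^*\le10R^2$. Equation A.3 then yields $\log\log R\ge c\Lambda$. ∎

### A.4 Upper Bounds for the Entire Class

We first record the finite-difference construction of Mhaskar (1996), with bounds on the weights. The *norm* of a polynomial is the sum of the moduli of its coefficients.

**Lemma 5.** *Let $\sigma$ be in the entire class. Let $P$ be a polynomial in any number of variables, of degree at most $\kappa\ge1$ and norm at most $H\ge2$. On the polydisc of radius $H$, some single-hidden-layer network is within $1/H$ of $P$ and has hidden outputs bounded by 8. The moduli of the weights and bias sum to at most 2 for each hidden neuron, and to at most $H^{C\kappa^2}$ for the output. In $n$ variables, the width is at most $(\kappa+1)^n$.*

**Proof.** Every derivative of $\sigma$ has modulus at least $1/2$ at 1, and at most 8 on $B(1,1)$. Put $t=1/(16\kappa H^{\kappa+3})$. For a monomial $u_1\cdots u_j$, whose factors may repeat,

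$$
\sum_{A\subset\{1,\dots,j\}}(-1)^{j-\#A}\sigma\Big(1+t\sum_{l\in A}u_l\Big)
=t^ju_1\cdots u_j\int_{[0,1]^j}\sigma^{(j)}\Big(1+t\sum_ls_lu_l\Big)ds .
$$

Division by $t^j\sigma^{(j)}(1)$ produces the monomial with relative error at most $16t\kappa H=H^{-\kappa-2}$. Summing over the monomials gives error at most $1/H$. The output weights have total modulus at most $2H(2/t)^\kappa\le H^{C\kappa^2}$. All hidden weight vectors lie in $t\{0,\dots,\kappa\}^n$ and have sum at most $t\kappa$. ∎

**Proof of the Upper Bounds in Theorems 1 and 2 and Corollary 1.**

*Step 1: The success set.* Choose an integer $J\le CL$ so that $f$ varies by at most $\varepsilon/2$ on each product of $n$ dyadic squares of side $2^{-J}$. Let $\Gamma_j$ be the union of the boundaries of the dyadic squares of side $2^{-j}$ in $Q$. Put $\tau=\delta/(4n(J+1))$ and

$$
S_1=\{z\in Q:\operatorname{dist}(z,\Gamma_j)\ge\tau2^{-j}\text{ for }0\le j\le J\}.
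$$

Each level removes area at most $4\tau$, so $S=S_1^n$ has measure at least $1-\delta$. Put $b=\tau2^{-J}$, and note that $\log(1/b)\le C\Lambda$.

*Step 2: Moving a pole.* A point of $\Gamma_j$ can reach $\Gamma_{j-1}$ by traveling at most $2^{-j}$ along $\Gamma_j$. Starting from $a\in\Gamma_J$, travel in this way to $\partial Q$, and then along an outward normal to the circle of radius 10. Reversing and subdividing this path gives points $a_0,\dots,a_{m_0}=a$ with $|a_0|=10$, $|a_j|\le10$, and

$$
\operatorname{dist}(a_j,S_1)\ge b,\qquad|a_{j+1}-a_j|\le\tfrac15\operatorname{dist}(a_j,S_1),\qquad m_0\le CJ/\tau\le C\Lambda .
$$

Set $a_j=a$ for $j>m_0$. We carry out Runge's pole shifting by Newton's iteration for the reciprocal:

$$
y_0=1/a_0,\qquad y_{j+1}=y_j\big(2-(a_{j+1}-z)y_j\big). \tag{A.5}
$$

The residual $r_j=1-(a_j-z)y_j$ satisfies

$$
r_{j+1}=\big(r_j-(a_{j+1}-a_j)y_j\big)^2.
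$$

On $S_1$ we have $|r_0|\le1/4$. If $|r_j|\le1/4$, then $|y_j|\le5/(4|a_j-z|)$, and so $|r_{j+1}|\le1/4$. Thus $|y_j|\le2/b$ for all $j$. After step $m_0$, each step squares the residual. Hence $y_m$ is a polynomial of degree less than $2^m$, and

$$
\Big|y_m(z)-\frac1{a-z}\Big|\le b^{-1}4^{-2^{m-m_0}}\qquad(z\in S_1,\ m\ge m_0). \tag{A.6}
$$

*Step 3: One hidden layer.* On $S_1$, the indicator of a dyadic square $U$ of side $2^{-J}$ equals $(2\pi i)^{-1}\oint_{\partial U}da/(a-z)$. Replace the integral by a sufficiently fine Riemann sum, whose coefficients have total modulus at most 1. Then replace each fraction by its polynomial $y_m$, and call the result $P_U$. Put

$$
P(z)=\sum_{U_1,\dots,U_n}f(\text{center of }U_1\times\dots\times U_n)\prod_{l=1}^nP_{U_l}(z_l). \tag{A.7}
$$

There are $4^{nJ}\le e^{C\Lambda}$ terms. By equation A.6, a common choice of $m\le C\Lambda$ gives $|P-f|\le3\varepsilon/4$ on $S$. The degree of $P$ is at most $n2^m$, so lemma 5, with $H$ large, proves the upper bound of theorem 1.

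A step of equation A.5 takes a polynomial of norm at most $M\ge1$ to one of norm at most $13M^2$. Therefore $\sup_{Q_n}|P|\le\exp(e^{C\Lambda})$, which completes corollary 1.

*Step 4: Several layers.* Run the iterations A.5 in parallel for all coordinates and all nodes of the Riemann sums. The state consists of $z$ and the current iterates. Divide the $m$ steps into at most $\min\{D,m\}$ blocks of length at most $\ell=\lceil m/D\rceil$, and include equation A.7 in the last block.

Each block is a polynomial map of degree at most $\kappa=n2^{\ell+1}$. Choose $H_0=\exp(C(2^\ell+\Lambda))$ so that it exceeds $4/\varepsilon$, the norm of every component, and $1+2/b$. In the maximum norm, every block has Lipschitz constant at most $H_1=\kappa H_0^{\kappa+1}$ on the polydisc of radius $H_0$.

Replace every component by the network of lemma 5 with $H=(2H_1)^{m+1}$. By induction, for inputs in $S$, the error after $l$ blocks is at most $(2H_1)^l/H\le\varepsilon/4$, and the computed states remain in that polydisc. Merge the affine output of each block into the next hidden layer. The result is an $(\varepsilon,\delta)$-approximation of depth at most $D$ and range $H^{C\kappa^2}$. Finally,

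$$
\log\log H^{C\kappa^2}\le C(\ell+\log\Lambda)\le C(\Lambda/D+\log\Lambda).\qquad∎
$$

### A.5 Singular Activations

**Proof of Theorem 3.** Constants may now also depend on $\delta$ and $\alpha$.

*Lower bounds.* On the slice of section A.1, each hidden neuron has the form $y(z)=\sigma(az+b)$. If $a=0$, it is a constant of modulus at most $R$. Otherwise it is holomorphic off one line or, for $e^{1/z}$, off one point.

We may assume $N\ge1$. Put $\rho=c_2/N$ in the first case and $\rho=c_2/\sqrt N$ in the second. For small $c_2$ we have $\rho\le\gamma/4$, and the points of $Q$ within $3\rho$ of these lines or points have area at most $\gamma/4$. Remove them from $X_w$ to obtain $Y$.

If $\rho\le6h$, the lower bound already holds. Otherwise take $x$ from proposition 1. Every neuron is holomorphic on $B(x,3\rho)$, and we claim that $|y|\le2R$ on $B(x,\rho)$.

For the line class, $|y(x)|\le R$, because $x$ is a limit of successful inputs. A nonconstant $y$ maps $B(x,3\rho)$ into a half-plane, which we rotate to the right half-plane. Schwarz's lemma gives

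$$
|y(z)-y(x)|\le\tfrac13\big|y(z)+\overline{y(x)}\big|\qquad(z\in B(x,\rho)).
$$

Thus $|y(z)|\le2|y(x)|\le2R$.

For $e^{1/z}$ and $a\ne0$, the set $\{|y|>R\}$ is an open disc with the singular point on its boundary. Its intersection with $Q$ lies in $E$. If it met $B(x,\rho)$, its diameter would exceed $2\rho$, so it would contain a disc of radius $\rho$ inside $B(x,3\rho)$. This contradicts equation A.1, since $\eta<1/9$.

It follows that $|F|\le2R^2$ on $B(x,\rho)$. Equation A.2 gives $2^k\le\log(4R^2/h)$. With $R=\exp(\varepsilon^{-\alpha})$, this means $k\le CL$. Hence $\log^2(\rho/(6h))\le CL$, and $\rho\le\varepsilon e^{C\sqrt L}$. In the two cases, respectively,

$$
N\ge\varepsilon^{-1}e^{-C\sqrt L},\qquad N\ge\varepsilon^{-2}e^{-C\sqrt L}.
$$

*Upper bounds.* Extend $f$ to a smooth periodic function of its $2n$ real variables. Its Fourier coefficients decay faster than every power. For some $K=\varepsilon^{-o(1)}$, it is therefore within $\varepsilon/2$ of a constant plus at most $K$ terms

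$$
g(\zeta)=\beta e^{i\lambda\operatorname{Re}\zeta},\qquad\zeta=W^Tz,\quad\|W\|_2=1,\quad|\beta|\le C,\quad0<\lambda\le K.
$$

For $z$ uniform on $Q_n$, the variable $\zeta$ lies in a fixed disc and has density at most $C$. It suffices to approximate each $g$ on this disc within $\varepsilon'=\varepsilon/(2K)$, outside area $\delta'=c\delta/K$.

For the line class, first approximate $g$ within $\varepsilon'/2$ by a step function of $\operatorname{Re}\zeta$. This takes $O(K/\varepsilon')$ jumps of total size $O(K)$. Each of

$$
\tanh(M\zeta),\qquad\frac2\pi\arctan(M\zeta),\qquad\frac{\operatorname{arcsinh}(2M\zeta)-\operatorname{arcsinh}(M\zeta)}{\log2}
$$

equals $\operatorname{sign}(\operatorname{Re}\zeta)+O(1/(M|\operatorname{Re}\zeta|))$ when $M|\operatorname{Re}\zeta|\ge2$. The other four activations are obtained from these three by affine changes of argument and value. Discard strips of half-width $\varepsilon^2$ around the jumps, and take $M=\varepsilon^{-4}$. The discarded area is $o(\delta')$, and the additional error is $O(K\varepsilon^2)=o(\varepsilon')$. The total width is $\varepsilon^{-1+o(1)}$.

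For $e^{1/z}$, multiply $g$ by a fixed smooth cutoff equal to 1 on the disc. Then

$$
g(\zeta)=\int\frac{\mu(a)}{\zeta-a}\,dA(a),\qquad\mu=\bar\partial g/\pi,\quad|\mu|\le CK.
$$

Move the mass of $\mu$ on each square of a grid of mesh $t$ to its center. This gives $O(t^{-2})$ simple fractions. The $L^1$ error on the disc is at most $CKt\log(1/t)$, because the integral of $|(\zeta-a)^{-1}-(\zeta-a')^{-1}|$ over the disc is $O(t\log(1/t))$ when $|a-a'|\le t$. By Markov's inequality, some $t=\varepsilon^{1+o(1)}$ gives error at most $\varepsilon'/2$ outside area $\delta'/2$.

Discard discs of radius $\varepsilon^2$ around the poles, and replace $1/(\zeta-a)$ by $M(e^{1/(M(\zeta-a))}-1)$ with $M=\varepsilon^{-6}$. Again the discarded area is $o(\delta')$ and the additional error is $O(K\varepsilon^2)$. The total width is $\varepsilon^{-2+o(1)}$.

In both constructions, all weight sums, and all hidden outputs on the retained set, are at most $\varepsilon^{-O(1)}$. ∎
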